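# Three-moments portfolio choice – an elementary proof of the efficient frontier theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

For *n* risky assets, a riskless one and free short sales, Athayde and Flôres described the three-moments efficient set as the piece of the minimum variance surface lying between two canonical lines. A short proof is given, using the intermediate value theorem and one maximisation over a compact set. The covariance matrix is assumed positive definite, mean and skewness are not identically zero and, as in their normal case, skewness has a single local maximum on the isovariance curve. Without this last hypothesis, the same proof identifies exactly the points to be removed. Strictly between the lines, both Lagrange multipliers are positive wherever they exist, provided the first order conditions for highest skewness determine a single direction. Two examples show that weaker readings of the uniqueness hypotheses do not suffice.

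*JEL classification:* C61; G11

*Keywords:* Duality; Efficient set; Portfolio choice; Skewness.

## 1. Introduction

Attempts to add skewness to the analysis of Markowitz (1952) go back at least to Ingersoll (1975) and Kraus and Litzenberger (1976). Explicit solutions exist for special families of distributions (Simaan, 1993; Mencía and Sentana, 2009), and Briec et al. (2007) measure three-moments efficiency by mathematical programming. For arbitrary moments, the geometry of the problem was described by Athayde and Flôres (2001, 2004), henceforth AF. They found that the minimum variance surface is a cone carrying two canonical lines, one of highest mean and one of highest skewness. Their main result is that, in the normal case, the efficient frontier is the part of the cone between these lines, where optimising any one moment given the other two leads to the same portfolios. Athayde and Flôres (2022) later united the three programmes in one equation, again through duality.

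AF solve the first order conditions, follow the signs of two multipliers across the surface, taking them to vary continuously, and then apply a local duality lemma proved with bordered Hessians. The proof below compares portfolios directly. A line segment shows that a candidate cannot be beaten by a portfolio with the same mean. If it is beaten at all, it is then beaten by a second local maximum of skewness, which the normal case excludes. This argument needs no multipliers, second order conditions or duality lemma, and its conclusion is global.

The hypothesis that the highest skewness line is "unique" can be read in three ways, and all three are settled here.

- If the first order conditions yield only one such line, the frontier theorem holds, and so does the strict positivity of both multipliers in AF's Proposition 4.
- If skewness has only one local maximum on the isovariance curve, which is AF's normal case, the frontier theorem holds. The multiplier of the mean is non-negative, but can vanish.
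- If only the global maximum is unique, both statements can fail.

The homothety, the canonical lines and the formulas in section three are due to AF, who also noticed in simulations that the efficient set may break into pieces. They are derived again so that no result of theirs is assumed. The segment argument is a relative of the textbook proof that expenditure minimisers maximise utility (Mas-Colell et al., 1995, section 3.E), and the argument for the signs of the multipliers is the usual one of Kuhn and Tucker (1951). Numbering and comparisons refer to the 2001 text; I have seen only the abstracts of the 2004 and 2022 papers.

Section two fixes the notation and states the duality lemma. Section three treats minimum variance portfolios, section four gives the two examples, and section five proves the theorem. Section six concludes.

## 2. Preliminaries: moments and duality

### 2.1 Notation

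A portfolio is a vector $\alpha\in\mathbb R^n$ of risky weights, the balance being held in the riskless asset. Let $x$, $M_2$ and $M_3$ contain the mean excess returns, covariances and third central moments. Put

$$m(\alpha)=\alpha'x,\qquad \|\alpha\|=(\alpha'M_2\alpha)^{1/2},\qquad q(\alpha)=M_3(\alpha\otimes\alpha),\qquad s(\alpha)=\alpha'q(\alpha).$$

The gradient of the skewness $s$ is $3q$. The real cube root $y=s^{1/3}$ is the standardised skewness. For every real $t$,

$$m(t\alpha)=t\,m(\alpha),\qquad y(t\alpha)=t\,y(\alpha),\qquad \|t\alpha\|=|t|\,\|\alpha\|. \tag{1}$$

Throughout, $M_2$ is positive definite and neither $m$ nor $s$ is identically zero, as is needed for the canonical lines to exist.

A *minimum variance portfolio* minimises $\|\cdot\|$ among all portfolios sharing its mean and skewness. One exists for every attainable pair, since the constraint set is closed. The pairs $(m,y)$ of the minimum variance portfolios with unit variance form the *isovariance curve*.

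Portfolio $\beta$ *dominates* $\alpha$ if $m(\beta)\ge m(\alpha)$, $y(\beta)\ge y(\alpha)$ and $\|\beta\|\le\|\alpha\|$, with at least one strict inequality. An undominated portfolio is *efficient*.

### 2.2 The duality lemma

The next result is not used in the sequel. It is included because it too has a proof without determinants. As usual, "strong" means strict.

**Duality Lemma:** Let $f,g,h$ be of class $C^1$ near $z^*\in\mathbb R^n$, with $Dg$ and $Dh$ independent at $z^*$. Suppose $z^*$ is a strong local minimum of $f$ subject to $g=\bar g$ and $h=\bar h$, with multipliers $\lambda_1>0$ and $\lambda_2$. THEN $z^*$ is a strong local maximum of $g$ subject to $f=f(z^*)$ and $h=\bar h$, with multipliers $1/\lambda_1$ and $-\lambda_2/\lambda_1$.

*Proof:* See the Appendix.

AF assume $C^2$ functions and strict bordered Hessian conditions. A non-singular bordered Hessian has independent border columns, so their lemma is a special case.

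## 3. Minimum variance portfolios and the canonical lines

**Proposition 1:** If $\alpha$ is a minimum variance portfolio, so is $t\alpha$ for every real $t$. If $\alpha$ is efficient, so is $t\alpha$ for every $t>0$.

*Proof:* By (1), multiplication by $t\ne0$ is a bijection between the respective constraint sets and multiplies all variances by $t^2$. For $t>0$, it and its inverse preserve domination. The case $t=0$ is trivial. ∎

Thus, along each attainable direction of the $(m,y)$ plane, one risky fund and the riskless asset suffice.

Two funds are special. The first is the Markowitz portfolio $a=M_2^{-1}x/A_0$, where $A_0=x'M_2^{-1}x$; it has $m(a)=1$. For the second, take the portfolios of least variance subject only to $y=1$. They form a non-empty compact set, and $b$ denotes one of them with the highest mean. Write

$$k_R=y(a),\qquad \rho=m(b).$$

The *canonical lines* are $y=k_Rm$ and $m=\rho y$. AF's slope $k_S$ is $1/\rho$. Working with $\rho$ also covers a highest skewness portfolio with zero or negative mean.

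**Proposition 2:** For every portfolio $\beta$,

$$\|m(\beta)\,a\|\le\|\beta\|,\qquad \|y(\beta)\,b\|\le\|\beta\|, \tag{2}$$

the first inequality being strict unless $\beta=m(\beta)a$. Moreover $|k_R\rho|\le1$, so that $k_R\le k_S$ when $\rho>0$.

*Proof:* Since $a'M_2\delta=m(\delta)/A_0$, the fund $a$ is uncorrelated with every portfolio $\delta$ of zero mean. Hence

$$\|\beta\|^2=\|m(\beta)a\|^2+\|\beta-m(\beta)a\|^2, \tag{3}$$

which gives the first inequality. The second is trivial if $y(\beta)=0$, and otherwise follows on comparing $b$ with $\beta/y(\beta)$. In particular, $|\rho|\,\|a\|\le\|b\|$ and $|k_R|\,\|b\|\le\|a\|$, whence $|k_R\rho|\le1$. ∎

At every level of variance, then, a multiple of $a$ gives the highest mean, and multiples of $b$ give the highest and lowest skewness.

Say that a portfolio lies *in the sector* if its moments satisfy

$$y\ge k_Rm,\qquad m\ge\rho y,\qquad \max(m,y)\ge0. \tag{4}$$

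This is the closed angle swept anticlockwise from the ray through $(1,k_R)$ to the ray through $(\rho,1)$. The last inequality matters only when these rays coincide.

**Proposition 3:** Let $\alpha$ be a minimum variance portfolio with $y(\alpha)\ge k_Rm(\alpha)$. THEN no portfolio with the same mean dominates $\alpha$.

*Proof:* Suppose $\beta$ does, and let $R$ be the common mean. Since $y(Ra)\le y(\alpha)\le y(\beta)$, some $\gamma$ on the segment from $Ra$ to $\beta$ has $y(\gamma)=y(\alpha)$. Its mean is $R$, so

$$\|\gamma\|\ge\|\alpha\|\ge\|\beta\|.$$

By (3), every point of the segment other than $\beta$ has smaller variance than $\beta$. Hence $\gamma=\beta$, and $\beta$ has the same three moments as $\alpha$, a contradiction. ∎

To recover AF's formulas, call $\alpha$ *regular* if $x$ and $q=q(\alpha)$ are independent. With $A_2=x'M_2^{-1}q$ and $A_4=q'M_2^{-1}q$, this says that $\Delta=A_0A_4-A_2^2$, by which AF divide, is positive. A regular minimum variance portfolio satisfies Lagrange's condition

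$$2M_2\alpha=\lambda_1x+3\lambda_2q. \tag{5}$$

Multiplying by $x'M_2^{-1}$ and by $q'M_2^{-1}$ gives two linear equations for the multipliers, and multiplying by $\alpha'$ then gives the variance:

$$\lambda_1=\frac{2(A_4m-A_2s)}{\Delta},\qquad \lambda_2=\frac{2(A_0s-A_2m)}{3\Delta},\qquad \|\alpha\|^2=\frac{A_4m^2-2A_2ms+A_0s^2}{\Delta}.$$

Off the line $y=k_Rm$, regularity is also necessary for multipliers to exist: if $q$ is proportional to $x$, (5) makes $\alpha$ a multiple of $a$.

Similarly, $b$ solves the first order system of the programme with no constraint on the mean, which is equivalent to AF's equation (19):

$$M_2\beta\ \text{ is proportional to }\ q(\beta),\qquad s(\beta)=1. \tag{6}$$

The two uniqueness hypotheses can now be stated.

**(U1)** On the isovariance curve, $y$ has only one local maximum. This is the normal case of AF's Figure 2(a).

**(U2)** All solutions of (6) give the same direction, that is, all have mean $\rho$.

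## 4. Two examples

The examples show the limits of what can be proved. In both, $n=2$ and $M_2=I$.

*A unique global maximum of skewness is not enough.* Take independent assets with $x=(4,1)'$ and $s=\alpha_1^3+2\alpha_2^3$. On the unit circle $s\le\alpha_1^2+2\alpha_2^2\le2$, and $s=2$ only at $(0,1)$. So the highest skewness line is unique, with $k_S^3=2$.

The portfolios of mean 51 are $(12+t,\,3-4t)$. They have variance $153+17t^2$ and skewness

$$s=2195+(t-1)(413+197t-127t^2).$$

The last factor is positive for $|t|\le1$. Therefore $\alpha=(13,-1)$, obtained at $t=1$, is the only minimum variance portfolio with mean 51 and skewness 2195. It lies strictly inside the sector, since

$$0<k_R^3=1782/51^3<2195/51^3<2=k_S^3.$$

Its variance is 170. Yet $(13,0)$ has mean 52, skewness 2197 and variance 169, so $\alpha$ is not efficient. Also, (5) gives $\lambda_1=-390/161<0$.

*Under (U1), $\lambda_1$ can vanish inside the sector.* Take $x=(2,-1)'$ and $s=2\alpha_1^3+3\alpha_1\alpha_2^2+\alpha_2^3$. These moments arise from the centred returns $Z_1+Z_3+Z_4$ and $Z_2+Z_3-Z_4$, where the $Z_i$ are independent and centred, with variances $1/3$ and third moments $1,1,\tfrac12,\tfrac12$.

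In the direction $(1,2)$, which preserves the mean, the derivative of $s$ is $6(\alpha_1+\alpha_2)^2+3\alpha_2^2$, positive for $\alpha\neq0$. So a portfolio is determined by its mean and skewness. Every portfolio is therefore of minimum variance, and the isovariance curve is a homeomorphic image of the unit circle. On that circle,

$$ds/d\theta=3\sin^2\theta\,(\cos\theta-\sin\theta),$$

so the only local maximum is at $\theta=\pi/4$, and (U1) holds. The regular portfolio $(1,0)$ has $s/m^3=1/4$, strictly between $k_R^3=21/125$ and $k_S^3=6$. There (5) gives $\lambda_1=0$ and $\lambda_2=1/3$.

## 5. The efficient frontier

Call $\gamma$ a *peak* if $\|\gamma\|\le1$, $y(\gamma)>0$, and $\gamma$ maximises $y$ among the portfolios with variance at most one and mean in some open interval around $m(\gamma)$. A peak is *secondary* if $m(\gamma)>\rho\,y(\gamma)$.

**Theorem:**

i) A portfolio of unit variance is efficient if and only if it is a minimum variance portfolio, lies in the sector, and is dominated by no secondary peak.

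ii) Under either (U1) or (U2), the efficient portfolios are exactly the minimum variance portfolios in the sector.

iii) At the moments of an efficient portfolio, the three programmes (lowest variance, highest skewness and highest mean, each given the other two moments) have the same global solutions, that portfolio among them.

*Proof:* i) An efficient $\alpha$ is clearly of minimum variance, and no peak dominates it. Nor is it dominated by $m(\alpha)a$, by $y(\alpha)b$ or by $0$. In view of (2), these three facts give the three inequalities (4).

Conversely, let $\alpha$ be a minimum variance portfolio in the sector, with $\|\alpha\|=1$, $R=m(\alpha)$ and $Y=y(\alpha)$. Suppose some $\beta$ dominates it. Let $\gamma$ maximise $y$ on the compact set

$$\{\delta:\ \|\delta\|\le1,\ m(\delta)\ge R\},$$

taking $\gamma=\beta$ if $\beta$ is a maximiser. Then $\gamma$ dominates $\alpha$, so $m(\gamma)>R$ by Proposition 3. The constraint on the mean is thus slack, and $\gamma$ is a secondary peak once we check that $y(\gamma)>0$ and $m(\gamma)>\rho y(\gamma)$.

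- If $R<0$, (4) forces $Y>0$ and $\rho<0$. Hence $y(\gamma)\ge Y>0$ and $m(\gamma)>R\ge\rho Y\ge\rho y(\gamma)$.
- If $R\ge0$, put $t=R/m(\gamma)\in[0,1)$. The portfolio $t\gamma$ has mean $R$ and variance below one, so Proposition 3 gives $t\,y(\gamma)<Y\le y(\gamma)$. Hence $y(\gamma)>0$. The other inequality is then immediate for $\rho\le0$, and for $\rho>0$ it follows from $t\,m(\gamma)=R\ge\rho Y>t\rho\,y(\gamma)$.

ii) The zero portfolio is efficient and lies in the sector. By i) and Proposition 1, it suffices to show that no peak $\gamma$ is secondary.

No portfolio with the mean and skewness of $\gamma$ has variance below one, since a slightly larger multiple of it would contradict the definition of a peak. So $\gamma$ gives a point of the isovariance curve, and this point is a local maximum of $y$. Under (U1), it must be the global maximum, given by $b/\|b\|$. Under (U2), note that $\gamma$ locally maximises $s$ at unit variance, so that $\gamma/y(\gamma)$ solves (6). In both cases $m(\gamma)=\rho y(\gamma)$.

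iii) A strictly better feasible point for any of the programmes would dominate the efficient portfolio. The solutions of each are therefore the portfolios sharing its three moments. ∎

Parts ii) and iii) are AF's result, with global optimality in all three programmes. The signs of the multipliers, from which their argument starts, now follow from it.

**Proposition 4:** Let $\alpha$ be a regular minimum variance portfolio in the sector and on neither canonical line. THEN $\lambda_2>0$. Under (U1), $\lambda_1\ge0$; under (U2), $\lambda_1>0$.

*Proof:* By regularity, we can move from $\alpha$ along a straight line so that $m$ and $s$ change at any prescribed initial rates $(p_1,p_2)$. By (5), the variance changes at the rate $\lambda_1p_1+\lambda_2p_2$.

If $\lambda_2<0$, the rates $(0,1)$ contradict Proposition 3. If $\lambda_2=0$, (5) makes $\alpha$ a multiple of $a$, which is excluded.

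Under either hypothesis $\alpha$ is efficient, so the rates $(1,\varepsilon)$, with $\varepsilon>0$ small, rule out $\lambda_1<0$. If $\lambda_1=0$, (5) gives $2\|\alpha\|^2=3\lambda_2s(\alpha)$, so $y(\alpha)>0$ and $\alpha/y(\alpha)$ solves (6). Under (U2) this puts $\alpha$ on the line $m=\rho y$, which is also excluded. ∎

## 6. Conclusions

The three-moments frontier is obtained by direct comparisons. Multiples of the two canonical funds confine it to the sector, a segment excludes improvements at the same mean, and any remaining improvement leads to a secondary peak. In the normal case there is no such peak, and AF's description holds globally. In other markets, the minimum variance portfolios to be deleted from the sector are exactly those dominated by a secondary peak scaled to their variance.

Apart from the statements involving (U2) and the multipliers, the proofs use only that $y$ is continuous, is not identically zero and satisfies (1). They therefore apply unchanged when skewness is replaced by any finite higher odd moment that does not vanish identically.

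## Appendix

*Proof of the Duality Lemma:* By the inverse function theorem, $u=g-\bar g$ and $w=h-\bar h$ can be completed to $C^1$ coordinates $(u,w,\zeta)$ centred at $z^*$. Since $Df=\lambda_1Dg+\lambda_2Dh$ at $z^*$, we have $\partial f/\partial u=\lambda_1>0$ there. On a small enough box, therefore, $\partial f/\partial u>0$ and

$$f(u,0,\zeta)\ \ge\ f(0,0,\zeta)\ \ge\ f(0,0,0)\qquad\text{for }u\ge0.$$

The first inequality is strict if $u>0$, and the second if $\zeta\ne0$. So every point of the box other than $z^*$ with $h=\bar h$ and $f=f(z^*)$ has $g<\bar g$. Solving $Df=\lambda_1Dg+\lambda_2Dh$ for $Dg$ gives the multipliers. ∎
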